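# An Optimal Reduction from Probabilistic Neuro-Symbolic Verification to Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neuro-symbolic (NeSy) systems pass the predictions of a neural network to a weighted model counter. Propagating bounds exactly through this reasoning layer is $\mathrm{NP}^{\mathrm{PP}}$-hard, and the relaxations used instead have no general accuracy guarantee. In this work, we determine the cost of verification to a prescribed additive accuracy $\varepsilon$. Suppose that the perturbed predictions stay within Kullback–Leibler divergence $K\ge1$ of a reference prediction. We show that any reasoning layer can then be replaced by $2^{O(K^2/\varepsilon^2)}$ labelled polytopes, whatever the knowledge base and the number of concepts. A randomized algorithm finds them in time $2^{O(K^2/\varepsilon^2)}$ times a polynomial, without knowledge compilation. NeSy verification thereby becomes a single query with linear output constraints on the network alone. The exponent is optimal up to a constant factor: unconditionally for the size of the query, and under Gap-ETH for the running time, even if the knowledge is already compiled.

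## 1. Introduction

Probabilistic NeSy systems such as DeepProbLog (Manhaeve et al., 2018) work in two stages. A neural network (NN) assigns probabilities to a set of concepts, and a reasoning layer computes the probability that a logical formula over those concepts holds. The system is robust at an input if no small perturbation pushes this probability across a given threshold.

Manginas et al. (2025) studied the verification of this property. They proved that deciding whether a weighted model count can reach a threshold, with weights ranging over intervals, is $\mathrm{NP}^{\mathrm{PP}}$-complete. They therefore compiled the formula to an arithmetic circuit and applied interval bound propagation. This is fast once the circuit is available, but it loses precision twice: it forgets the dependencies between NN outputs, and it treats repeated occurrences of a variable as unrelated. It remained unclear whether a verifier can scale with the symbolic component and also guarantee its accuracy.

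We show that it can, and that the cost depends on how far the perturbation moves the predictions in Kullback–Leibler (KL) divergence. With $K$ bounding that divergence, we make three contributions.

**(a)** We replace an arbitrary reasoning layer, up to uniform error $\varepsilon$, by $2^{O(K^2/\varepsilon^2)}$ labelled polytopes. This reduces end-to-end NeSy verification to NN verification and retains all dependencies between NN outputs.

**(b)** We prove matching lower bounds on size and, under Gap-ETH, on time. At a small fixed accuracy, bound propagation on inputs of length $s$ takes randomized polynomial time for $K=O(\sqrt{\log s})$, and this range cannot be enlarged.

**(c)** For compiled knowledge we also give a deterministic construction, which takes polynomial time for every fixed $K$ and $\varepsilon$.

## 2. Background

### 2.1 Probabilistic NeSy Systems

There are $n$ concepts, the $i$-th taking values in a finite set $A_i$. A *world* is an element $\omega\in A=\prod_iA_i$. Put $d=\sum_i|A_i|$, and let $\Delta\subset\mathbb R^d$ be the product of the probability simplices on the $A_i$. We identify $p=(p_{ia})\in\Delta$ with the product distribution it defines on $A$, and write $e_\omega\in\Delta$ for the point mass at $\omega$.

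An NN $\mathcal N$ maps an input $x$ to $\mathcal N(x)\in\Delta$. The knowledge is a function $f:A\to[0,1]$, given by a Boolean circuit that outputs its value in binary. The system returns $F(\mathcal N(x))$, where

$$F(p)=\mathbb E_{\omega\sim p}f(\omega)=\sum_{\omega\in A}f(\omega)\prod_i p_{i\omega_i}.$$

If $f$ is the indicator of a formula, $F$ is its weighted model count.

### 2.2 Knowledge Compilation

Evaluating $F$ exactly is #P-hard. Knowledge compilation rewrites a formula, possibly at exponential cost, in a language where evaluation takes polynomial time (Darwiche and Marquis, 2002). Such languages include d-DNNF circuits, sentential decision diagrams and ordered binary decision diagrams (OBDDs). OBDDs are the most restrictive of the three, so lower bounds for them apply to all three.

### 2.3 Verification of Neural Networks

An NN verifier is asked whether some input in a given region produces an output in a given unsafe set. The unsafe set is usually a union of polytopes. Complete verifiers decide this question, which is NP-hard (Katz et al., 2017). Relaxations such as interval bound propagation (Gowal et al., 2018) compute a superset of the reachable outputs.

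### 2.4 Divergences

For $p,q\in\Delta$ with $q$ positive, $\mathrm{KL}(p\|q)=\sum_{i,a}p_{ia}\ln(p_{ia}/q_{ia})$. We use the standard inequalities

$$\sum_{i,a}(\sqrt{p_{ia}}-\sqrt{q_{ia}})^2\le \mathrm{KL}(p\|q)\le\sum_{i,a}\frac{(p_{ia}-q_{ia})^2}{q_{ia}},\tag{1}$$

and the Donsker–Varadhan inequality, valid for every $Z:A\to\mathbb R$,

$$\mathbb E_pZ\le \mathrm{KL}(p\|q)+\ln\mathbb E_qe^{Z}.\tag{2}$$

## 3. Probabilistic NeSy Verification with Guaranteed Accuracy

### 3.1 Problem Statement

Let $S=\{\mathcal N(x'):\|x'-x\|\le\rho\}$ be the set of reachable predictions. We wish to find the extrema of $F$ on $S$, and in particular to certify that $F>T$ on $S$ for a threshold $T$.

We are given a positive rational $r\in\Delta$ and an integer $K\ge1$ such that

$$S\subseteq\mathcal B:=\{p\in\Delta:\mathrm{KL}(p\|r)\le K\}.$$

Any interval bounds on the NN outputs provide such a $K$ through (1). For Boolean concepts with intervals $[r_i-\delta_i,r_i+\delta_i]\subseteq[0,1]$, it suffices that

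$$K\ge\sum_i\frac{\delta_i^2}{r_i(1-r_i)}.\tag{3}$$

This sum is at most the total width of the intervals, and can be far smaller. For example, $n$ intervals of width $n^{-1/2}$ centred at $1/2$ give $K=1$. Loose intervals will cost time, but not accuracy.

**Definition 1 ($\varepsilon$-cover).** An *$\varepsilon$-cover* is a list of rational polytopes $P_j\subseteq\Delta$, called *cells*, with rational *labels* $c_j$. The cells must cover $\mathcal B$, and $|F(p)-c_j|\le\varepsilon$ must hold for every $j$ and every $p\in P_j\cap\mathcal B$.

Throughout, $\varepsilon\in(0,1)$ is rational and $s$ denotes the input length.

### 3.2 Approximate Solution Complexity

**Theorem 2 (Main result).** *For every $f$, $r$, $K$ and $\varepsilon$ there is an $\varepsilon$-cover with $2^{O(K^2/\varepsilon^2)}$ cells, each cut out of $\Delta$ by $2^{O(K^2/\varepsilon)}$ linear inequalities. A randomized algorithm outputs such a cover with probability at least $0.9$ in time $2^{O(K^2/\varepsilon^2)}\,\mathrm{poly}(s)$. All implied constants are absolute.*

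The proof occupies Sections 3.3 and 4. The probability refers only to the coins of the algorithm. A successful run is accurate at all points of $\mathcal B$ at once, so an adversary may choose the perturbation after seeing the cover.

**Corollary 3 (Verification).** *Given an $\varepsilon$-cover, the following hold.*

1. *The least and greatest labels of cells that meet $S$ are within $\varepsilon$ of $\inf_SF$ and $\sup_SF$, respectively.*
2. *Let $U$ be the union of the cells with $c_j\le T+\varepsilon$. If no perturbed input has its NN output in $U$, then $F>T$ on $S$. Any perturbed input $x'$ with $\mathcal N(x')\in U$ has $F(\mathcal N(x'))\le T+2\varepsilon$.*
3. *For a nonempty rational box or polytope contained in $\mathcal B$, the extrema of $F$ can be estimated within $\varepsilon$ by one linear program per cell. With Theorem 2, the total time is $2^{O(K^2/\varepsilon^2)}\,\mathrm{poly}(s)$.*

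*Proof.* Every point of $S$ lies in a cell, and every cell containing it has a label within $\varepsilon$ of its value. This gives the first two claims. For the third, apply the first to the given polytope and test each intersection for feasibility. ∎

Part 2 is one query to an NN verifier, which retains its own cost. A sound verifier gives valid certificates, and a complete one certifies every instance whose margin exceeds $2\varepsilon$. Part 3 is the approximate form of the problem E-WMC of Manginas et al. (2025). Taking medians or majorities over $O(t)$ runs reduces the failure probability to $2^{-t}$.

The next two results show that the exponent cannot be improved.

**Proposition 4 (Size).** *For all $K\ge1$ and $\varepsilon\le1/160$ there are $n$, an OBDD of size $O(n^2)$ on $n$ Boolean concepts, and a threshold $T$ with the following property for uniform $r$. Any union of convex sets that contains $\{p\in\mathcal B:F(p)\le T\}$ and avoids $\{p\in\mathcal B:F(p)>T+2\varepsilon\}$ has $2^{\Omega(K^2/\varepsilon^2)}$ members. In particular, every $\varepsilon$-cover has that many cells.*

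**Proposition 5 (Time).** *Assume randomized Gap-ETH. There is $\varepsilon_0>0$ such that for every $c\ge1$ there is $c'>0$ with the following property. For no fixed $\varepsilon\le\varepsilon_0$ can a bounded-error algorithm estimate the maximum of $F$ over a box in $\mathcal B$ within $\varepsilon$ in time $O(2^{c'K^2/\varepsilon^2}s^c)$. Nor can it do so in polynomial time for all $K\le k(s)$, if $k(s)/\sqrt{\log s}\to\infty$. Both claims hold for OBDDs and uniform $r$.*

The proofs are in Appendices A and B. Thus compilation does not improve the worst-case exponent. It does allow certificates with no failure probability, as we show in Appendix C.

**Proposition 6 (Compiled knowledge).** *If $f$ is given in a language where $F$ can be evaluated exactly in polynomial time, an $\varepsilon$-cover can be computed deterministically in time $s^{O(K(K+\log(1/\varepsilon))/\varepsilon^2)}$.*

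### 3.3 Cover-Based Approach

We keep a guess $m$ for the unknown prediction $p$. If $F(m)$ is far from $F(p)$, a suitable linear test on $p$ reveals this, and the same test tells us how to move $m$ closer to $p$ in KL divergence. The divergence starts at no more than $K$, so few moves are possible. Each sequence of test outcomes defines a cell.

**Linear tests.** Let $g=\nabla F$. For $q\in\Delta$, the entry $g(q)_{ia}\in[0,1]$ is the mean of $f$ when concept $i$ is set to $a$ and the others are drawn from $q$. For positive $m\in\Delta$ define

$$w(m,\omega)=\int_0^1g\big((1-\tau)m+\tau e_\omega\big)\,d\tau\in[0,1]^d,\qquad \|v\|_m^2=\sum_i\operatorname{Var}_{a\sim m_i}(v_{ia}).$$

Note that $\|\cdot\|_m$ is a seminorm on $\mathbb R^d$.

**Lemma 7.** *For all $p\in\Delta$ and positive $m\in\Delta$,*

$$F(p)-F(m)=\mathbb E_{\omega\sim p}\langle w(m,\omega),p-m\rangle,$$

*and $\|w(m,\omega)\|_m\le1$ for every $\omega$.*

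*Proof.* Each entry of $g$ is affine in each of the $n$ blocks of its argument. Under $\omega\sim p$, the blocks of $e_\omega$ are independent with means $p_i$. Hence $\mathbb E_p\,w(m,\omega)=\int_0^1g(m+\tau(p-m))\,d\tau$, and the identity follows from the fundamental theorem of calculus.

Fix $\tau<1$ and put $q=(1-\tau)m+\tau e_\omega$. In $L^2(q)$, the function $z\mapsto g(q)_{iz_i}-F(q)$ is the orthogonal projection of $f$ onto the mean-zero functions of $z_i$. These $n$ subspaces are mutually orthogonal, so

$$\|g(q)\|_q^2\le\operatorname{Var}_q(f)\le\tfrac14 .$$

A variance is the least mean squared distance to a constant, and $q\ge(1-\tau)m$ entrywise. Therefore $(1-\tau)\|g(q)\|_m^2\le\|g(q)\|_q^2$. By the triangle inequality,

$$\|w(m,\omega)\|_m\le\int_0^1\frac{d\tau}{2\sqrt{1-\tau}}=1.\qquad∎$$

**Updates.** For positive $q\in\Delta$ and $u\in\mathbb R^d$, let $q^{u}\in\Delta$ have entries proportional to $q_{ia}e^{u_{ia}}$ within each block.

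**Lemma 8.** *Let $p,q,m\in\Delta$ with $q,m$ positive, let $v\in[0,1]^d$, and let $|\lambda|\le1$. Then*

- (a) $\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^{\lambda v})\ge\lambda\langle v,p-q\rangle-\lambda^2\|v\|_q^2$;
- (b) $|\langle v,p-q\rangle|\le \mathrm{KL}(p\|q)+\|v\|_q^2$;
- (c) $\|v\|_q\le\|v\|_m+\sqrt{\mathrm{KL}(p\|m)}+\sqrt{\mathrm{KL}(p\|q)}$.

*Proof.* Let $\bar v\in[-1,1]^d$ be $v$ with each block centred under $q$. The left side of (a) equals $\lambda\langle v,p-q\rangle-\sum_i\ln\mathbb E_{a\sim q_i}e^{\lambda\bar v_{ia}}$. Now use $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$. Taking $\lambda=\pm1$ gives (b), since divergences are nonnegative.

For (c), let $\bar v$ be centred under $m$ instead. With entrywise products and square roots,

$$\|v\|_q\le\|\sqrt q\,\bar v\|_2\le\|\sqrt m\,\bar v\|_2+\|\sqrt q-\sqrt m\|_2 .$$

The first term is $\|v\|_m$. Bound the second by the triangle inequality through $\sqrt p$, followed by (1). ∎

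**Parameters.** Set

$$\theta=\frac{\varepsilon}{11},\quad L=\Big\lceil\frac K\theta\Big\rceil,\quad D=\Big\lceil\frac{10K}{\theta^2}\Big\rceil,\quad R=5000K^2D,\quad Q=\Big\lceil\frac{2n}\theta\Big\rceil .$$

The step size is $\eta=Q\ln(1+\theta/(4Q))\in[\theta/5,\theta/4]$. A *state* is a point $m\in\Delta$ with $m_{ia}\propto r_{ia}(1+\theta/(4Q))^{k_{ia}}$ for integers $|k_{ia}|\le QD$. States are rational, with bit length polynomial in $s$, $K$ and $1/\varepsilon$.

**Estimating the tests.** The number $w(m,\omega)_{ia}$ is the mean of $f(z)$ in the following experiment. Draw $\tau$ uniformly from $[0,1]$ and set $z_i=a$. For each $j\ne i$ independently, set $z_j=\omega_j$ with probability $\tau$, and otherwise draw $z_j$ from $m_j$. Sampling and rounding therefore give

$$v(m,\omega)\in\{0,\tfrac1Q,\dots,1\}^d\quad\text{with}\quad\|v(m,\omega)-w(m,\omega)\|_\infty\le\tfrac1Q,$$

as well as an estimate $\tilde F(m)$ within $\theta$ of $F(m)$.

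There are at most $(2QD+1)^d|A|$ pairs $(m,\omega)$. By Hoeffding's inequality and a union bound, with $\mathrm{poly}(s,K,1/\varepsilon)$ samples a single random seed makes all these estimates correct with probability at least $0.99$. We condition on such a seed, so $v$ and $\tilde F$ are fixed functions computable in time $\mathrm{poly}(s,K,1/\varepsilon)$. For all states $m$, worlds $\omega$ and $p\in\Delta$,

$$|\langle v(m,\omega)-w(m,\omega),p-m\rangle|\le\frac{2n}Q\le\theta,\qquad \|v(m,\omega)\|_m\le1+\frac{\sqrt n}{Q}\le\sqrt2.\tag{4}$$

**The construction.** A *batch* contains, for each *level* $\ell=1,\dots,L$, a list of $16^{K\ell}$ independent worlds drawn from $r$. Draw $R$ independent batches.

A *path* starts at $m_1=r$. In each round $t=1,\dots,R$ it takes one of two actions, and each action imposes linear constraints on $p$.

- **Pass.** Set $m_{t+1}=m_t$. Require $|\langle v(m_t,\omega),p-m_t\rangle|\le\ell\theta$ for every level $\ell$ and every level-$\ell$ entry $\omega$ of batch $t$.
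- **Update.** Choose a level $\ell$, a level-$\ell$ entry $\omega$ of batch $t$, and a sign $\sigma$. Set $m_{t+1}=m_t^{\sigma\eta v(m_t,\omega)}$. Require $\sigma\langle v(m_t,\omega),p-m_t\rangle\ge\ell\theta$.

The *weight* of a path is the sum of the levels of its updates. We allow only paths of weight at most $D$, so every $m_t$ is a state. For each path the algorithm outputs the cell of all $p\in\Delta$ that satisfy its constraints. The label is a median of $\tilde F(m_1),\dots,\tilde F(m_R)$.

## 4. Analysis

### 4.1 Coverage and Scalability

**Lemma 9.** *The cells cover $\mathcal B$. If $p\in\mathcal B$ lies in the cell of a path, then $\mathrm{KL}(p\|m_t)\le K$ along that path.*

*Proof.* Suppose $p$ satisfies the constraint of a level-$\ell$ update. By Lemma 8(a) and (4), the update decreases $\mathrm{KL}(p\|m_t)$ by at least

$$\eta(\ell\theta-2\eta)\ge\eta\ell\theta/2\ge\ell\theta^2/10.$$

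This proves the second claim. For the first, given $p\in\mathcal B$, pass whenever $p$ satisfies the pass constraints, and otherwise update on a violated one. The divergence starts at most $K$ and stays nonnegative, so the weight never exceeds $10K/\theta^2\le D$. ∎

To count paths, we record their updates. A *log* is a finite sequence of tuples $(t,b,\ell,j,\sigma)$, where the rounds $t\in[R]$ are nondecreasing, $b\in\{0,1\}$, $\ell\in[L]$, $j\in[16^{K\ell}]$ and $\sigma=\pm1$. Its weight is the sum of its levels. The bit $b$ and the possibility of repeated rounds are needed only in Section 4.2.

**Lemma 10.** *For an integer $W\ge1$, at most $2^{7KW}\big(e(1+R/W)\big)^W$ logs have weight at most $W$.*

*Proof.* There are at most $2^W$ sequences of levels. For each, the triples $(b,j,\sigma)$ can be chosen in $\prod(4\cdot16^{K\ell})\le64^{KW}$ ways. The rounds can be chosen in at most $\binom{R+W}{W}\le(e(1+R/W))^W$ ways. ∎

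Take $W=D$. Since $R/D=5000K^2$, there are $2^{O(KD)}=2^{O(K^2/\varepsilon^2)}$ paths. Each has $O(R\cdot16^{KL})=2^{O(K^2/\varepsilon)}$ constraints, and each constraint is computed in time $\mathrm{poly}(s,K,1/\varepsilon)$. This gives the size and time bounds of Theorem 2.

### 4.2 Quality of the Labels

Lemma 7 samples worlds from the unknown $p$, whereas the batches are drawn from $r$. The levels compensate for this difference. We say that a batch *exposes* $m$ for $p$ if, for some $\ell$, it has a level-$\ell$ entry $\omega$ with $|\langle v(m,\omega),p-m\rangle|>3\ell\theta$.

**Lemma 11.** *Let $p\in\mathcal B$, and let $m$ be a state with $\mathrm{KL}(p\|m)\le K$ and $|F(p)-F(m)|>10\theta$. A fresh batch exposes $m$ for $p$ with probability at least $3/4$.*

*Proof.* Put $Z(\omega)=|\langle v(m,\omega),p-m\rangle|/(3\theta)$. Lemma 7 and (4) give $\mathbb E_pZ>3$. Lemma 8(b) gives $Z\le(K+2)/(3\theta)\le L$.

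Suppose that $\Pr_r(Z>\ell)<e^{-2K\ell}$ for every $\ell\in[L]$. Then

$$\mathbb E_re^{KZ}\le e^K+\sum_{\ell\ge1}e^{K(\ell+1)}e^{-2K\ell}=e^K\Big(1+\frac1{e^K-1}\Big)<e^{2K}.$$

By (2), $K\,\mathbb E_pZ<K+2K$, a contradiction. So $\Pr_r(Z>\ell)\ge e^{-2K\ell}$ for some $\ell\in[L]$. A batch has $16^{K\ell}\ge2e^{2K\ell}$ entries at that level, and all of them miss this event with probability at most $e^{-2}<1/4$. ∎

It remains to pass from one fixed $p$ to all of $\mathcal B$. A union bound over a net of $\mathcal B$ would introduce a dependence on $n$. We avoid it by showing that all relevant information about $p$ fits into two short logs.

Call round $t$ of a path *misleading* for $p$ if it is a pass and $|F(p)-F(m_t)|>10\theta$. Let $\mathcal E$ be the event that, for some path and some $p\in\mathcal B$ in its cell, at least $R/4$ rounds are misleading.

**Lemma 12.** $\Pr(\mathcal E)\le2e^{-R/20}$.

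*Proof.* For each round draw two independent batches $Y_t^0,Y_t^1$ and an independent fair bit $b_t$. The construction uses the *real* batch $Y_t^{b_t}$, and the other is the *ghost* batch. The ghost batches are independent of the real ones.

*Step 1: ghost batches.* Let $\mathcal E'$ be the event that, for some path and some $p\in\mathcal B$ in its cell, there are at least $R/8$ passing rounds $t$ whose ghost batch exposes $m_t$ for $p$.

Fix real batches for which $\mathcal E$ holds, together with a path and a point $p$ that witness it. By Lemmas 9 and 11, in each misleading round the ghost batch fails to expose $m_t$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ it fails in at most half of those rounds. Hence $\Pr(\mathcal E')\ge\Pr(\mathcal E)/2$.

*Step 2: a short description of $p$.* Suppose that $\mathcal E'$ holds, and fix a witnessing path and point $p$. Start with $q=r$, and let $\lambda=\theta/(24K)$. In round $t$, repeat the following as long as possible: find a level $\ell$, a level-$\ell$ entry $\omega$ of $Y_t^0$ or $Y_t^1$, and a sign $\sigma$ with

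$$\sigma\langle v(m_t,\omega),p-q\rangle>\ell\theta,$$

and replace $q$ by $q^{\sigma\lambda v(m_t,\omega)}$.

As long as $\mathrm{KL}(p\|q)\le K$, Lemma 8(c), Lemma 9 and (4) give

$$\|v(m_t,\omega)\|_q^2\le(\sqrt2+2\sqrt K)^2\le12K.$$

By Lemma 8(a), the replacement then decreases $\mathrm{KL}(p\|q)$ by at least $\lambda\ell\theta-12K\lambda^2\ge\ell\theta^2/(48K)$. So the bound $\mathrm{KL}(p\|q)\le K$ persists and the process terminates. Its replacements form a log of weight at most $48K^2/\theta^2\le5KD$.

Let $q_t$ be the value of $q$ at the end of round $t$. Every level-$\ell$ entry $\omega$ of either batch of that round satisfies

$$|\langle v(m_t,\omega),p-q_t\rangle|\le\ell\theta.\tag{5}$$

Call a batch of round $t$ *flagged* if, for some $\ell$, it has a level-$\ell$ entry with $|\langle v(m_t,\omega),q_t-m_t\rangle|>2\ell\theta$. By (5), a batch that exposes $m_t$ for $p$ is flagged. By (5) and the pass constraints, the real batch of a passing round is not flagged. Let $I$ be the set of passing rounds in which at least one of the two batches is flagged. We have shown that

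$$|I|\ge R/8,\quad\text{and } Y_t^{b_t}\text{ is unflagged for every }t\in I.\tag{6}$$

*Step 3: a union bound over logs.* Condition on all the batches $Y_t^0,Y_t^1$, leaving the bits $b_t$ random. Record the updates of the path in one log and the replacements of $q$ in another. In both, an entry is named by its batch superscript $b$, its level and its position.

A fixed pair of such logs determines every $m_t$ and $q_t$, every flag, and the set $I$, without reference to $p$ or to the bits $b_t$. For each $t\in I$, at most one value of $b_t$ is compatible with (6). So (6) holds for this pair with probability at most $2^{-R/8}$.

Both logs have weight at most $W=5KD=R/(1000K)$. By Lemma 10, the number of choices for each is at most

$$\exp\big(W(7K\ln2+1+\ln(1+1000K))\big)\le e^{13KW}=e^{0.013R}.$$

Thus $\Pr(\mathcal E')\le e^{0.026R}\,2^{-R/8}\le e^{-R/20}$. ∎

*Proof of Theorem 2.* With probability at least $0.99-2e^{-R/20}>0.9$, the seed is good and $\mathcal E$ does not occur. Let $p\in\mathcal B$ lie in the cell of a path. Fewer than $R/4$ rounds are misleading, and at most $D<R/4$ rounds are updates. So more than half of the values $\tilde F(m_t)$ are within $11\theta=\varepsilon$ of $F(p)$, and the same is true of their median. Coverage, size and running time were established in Section 4.1. ∎

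## 5. Related Work

The closest work is that of Manginas et al. (2025), whose verification problem we adopt. Their hardness reduction gives the interval $[0,1]$ to every existentially quantified variable, so $K$ grows linearly with the number of those variables. Yang et al. (2020) prove hardness results and robustness bounds for pipelines that reason with Markov logic networks. Xie et al. (2022) verify NNs against specifications that themselves contain NNs. Bound propagation through a reasoning layer is also a form of credal inference. There, Mauá et al. (2012) give an approximation scheme for bounded treewidth and bounded domain size, while Wijk et al. (2022) and Liell-Cock and Staton (2026) compute fast outer bounds on compiled circuits. These methods either restrict the structure of the model or do not reach a prescribed accuracy. Theorem 2 allows arbitrary knowledge and arbitrary, possibly nonconvex, reachable sets within $\mathcal B$.

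Theorem 2 can be read as a regularity lemma. The method of Frieze and Kannan (1999), as developed by Jain et al. (2018), optimizes polynomials of fixed degree in time exponential in a power of the inverse precision. Applying it directly to $F$ calls for degree of order $K$ and precision exponentially small in $K$, which leads to a doubly exponential bound. Chen et al. (2025) obtain an exponent of the same form as ours, with $\log(1/\alpha)$ in place of $K$, for the list size in Gaussian mean estimation with an $\alpha$-fraction of inliers. Their problem is different, and their running time is doubly exponential in that exponent.

Several of our tools have earlier sources. The vector $w(m,\omega)$ is the path integral behind Owen's (1972) formula for the Shapley value and behind integrated gradients (Sundararajan et al., 2017). Lemma 7 is a Stein identity in the spirit of Barbour (1988). Updating a guess only on violated linear tests, with KL divergence as the potential, follows Hardt and Rothblum (2010). Lemma 12 combines the ghost sample of Vapnik and Chervonenkis (1971) with sample compression (Littlestone and Warmuth, 1986). Appendix A uses the midpoint argument of Lubin et al. (2022). The quadratic exponent in Appendix B is analogous to that of birthday repetition (Aaronson et al., 2014). Appendix C uses the sample space construction of Koller and Megiddo (1994).

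## 6. Conclusion

We showed that, up to additive error $\varepsilon$, verifying a probabilistic NeSy system reduces to verifying its NN against $2^{O(K^2/\varepsilon^2)}$ polytopes, and that this exponent is optimal. The number of concepts and the size of the knowledge affect only a polynomial factor in the cost of the reduction. Our constants are large and we have not implemented the construction, so a practical version would need to generate cells on demand inside a branch-and-bound verifier. It also remains open whether the running time of Theorem 2 can be attained deterministically for compiled knowledge.

## Appendix A. Lower Bound on the Number of Cells

In Appendices A and B, concepts take values $\pm1$, $r$ is uniform, and a prediction is described by its means $\mu_i$. By (1), $\mathrm{KL}(p\|r)\le\sum_i\mu_i^2$.

**Lemma 13.** *Let $h$ be odd, let $0<\alpha\le1$, and put $\gamma=\sqrt h\,2^{-h}\binom{h-1}{(h-1)/2}$, so that $\gamma\ge1/3$. If $z_1,\dots,z_h$ are independent signs with means $|u_j|\le\alpha/\sqrt h$, then*

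$$\Big|\Pr\Big(\sum_jz_j>0\Big)-\frac12-\frac{\gamma}{\sqrt h}\sum_ju_j\Big|\le\frac{\alpha^3}4 .$$

*Proof.* The $\pm1$-valued majority function has Fourier coefficients only in odd degrees, and their squares sum to one. Each degree-one coefficient equals $2\gamma/\sqrt h\ge\sqrt{2/(\pi h)}$ (O'Donnell, 2014, Chapters 2 and 5). By Cauchy–Schwarz, the terms of degree at least three contribute to the probability at most

$$\frac12\Big(\sum_{|I|\ge3}\prod_{j\in I}u_j^2\Big)^{1/2}\le\frac12\Big(\sum_{k\ge3}\frac{\alpha^{2k}}{k!}\Big)^{1/2}\le\frac{\alpha^3}2\sqrt{e-5/2}\le\frac{\alpha^3}4.\qquad∎$$

*Proof of Proposition 4.* Let $\alpha=40\varepsilon\le1/4$, and let $h$ be the largest odd integer not exceeding $K^2/(4\alpha^2)$. Then $h\ge K^2/(8\alpha^2)$. Take $n=2h$ concepts $\omega_j,\omega'_j$, and let $f$ indicate that $\sum_j\omega_j\omega_j'<0$. An OBDD of size $O(n^2)$ computes $f$ by tracking the partial sum.

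Put $\delta^2=\alpha/\sqrt h$. For $\sigma\in\{\pm1\}^h$, let $p^\sigma$ give both $\omega_j$ and $\omega_j'$ the mean $\delta\sigma_j$. Since $2h\delta^2=2\alpha\sqrt h\le K$, these points and their midpoints lie in $\mathcal B$. By Lemma 13,

$$F(p^\sigma)\le T:=\tfrac12-\gamma\alpha+\tfrac14\alpha^3 .$$

Suppose that $\sigma$ and $\sigma'$ differ in at least $h/4$ positions. At the midpoint $\bar p$ of $p^\sigma$ and $p^{\sigma'}$, the product $\omega_j\omega'_j$ has mean $0$ in those positions and mean $\delta^2$ in the others. Hence $F(\bar p)\ge\frac12-\frac34\gamma\alpha-\frac14\alpha^3$, and

$$F(\bar p)-T\ge\frac{\alpha}{12}-\frac{\alpha^3}2\ge\frac{5\alpha}{96}>2\varepsilon .$$

So no convex member of the union contains both $p^\sigma$ and $p^{\sigma'}$.

By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most an $e^{-h/8}$ fraction of the cube. A greedy choice therefore gives $e^{h/8}=2^{\Omega(K^2/\varepsilon^2)}$ vectors at pairwise distance at least $h/4$, and each needs its own convex set. The claim about covers follows by considering the union $U$ of Corollary 3. ∎

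## Appendix B. Hardness of Approximate Bound Propagation

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that bounded-error algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

We use its standard consequence for Max-Cut, which follows from linear-size gadget and expander reductions (Papadimitriou and Yannakakis, 1991). There are constants $d_0,\zeta,c_0>0$ such that, for graphs $G$ with $E$ edges and degrees between $1$ and $d_0$, no bounded-error algorithm estimates

$$\operatorname{val}(G)=\max_{\sigma\in\{\pm1\}^{V(G)}}\frac1E\sum_{ij\in E(G)}(-\sigma_i\sigma_j)$$

within $\zeta$ in time $O(2^{c_0E})$.

*Proof of Proposition 5.* Choose $\varepsilon_0$ so that every $\alpha\in(0,40\varepsilon_0/\zeta]$ satisfies $\alpha\le1$ and $9\alpha^2/4\le\zeta/2$. Given $c$, fix a power of two $J\ge\max(4d_0,18c/c_0)$. Fix $\varepsilon\le\varepsilon_0$, and let $E$ be large.

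**The formula.** Let $h$ be the least odd integer with $h\ge2E/J$, so that $h\le3E/J$. Colour the edges greedily with at most $2d_0$ colours, so that each colour class is a matching. Split the classes into matchings of at most $h$ edges. This gives at most $E/h+2d_0\le J$ matchings, and we add empty ones until there are exactly $J$.

The concepts are $\log_2J$ selector signs, one sign $\omega_i$ per vertex, and $h$ padding signs. The selectors choose a matching $M$. The formula holds if a majority of the following $h$ signs is positive: the products $-\omega_i\omega_j$ for $ij\in M$, and the first $h-|M|$ padding signs.

After the selectors, each branch reads between $h$ and $2h$ variables, in a fixed global order. The full decision tree is therefore an OBDD, and the input length satisfies $2^h\le s\le2^{6E/J}\mathrm{poly}(E)$.

**The box.** Choose a rational $\delta>0$ with $\alpha:=\delta^2\sqrt h\in[20\varepsilon/\zeta,\,40\varepsilon/\zeta]$. The vertex means range over $[-\delta,\delta]$, and all other means are $0$. There are at most $2E$ vertices, so we may take $K=\lceil2E\delta^2\rceil$, which is at most $4E\delta^2$ for large $E$. Then

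$$\frac{K^2}{\varepsilon^2}\le\frac{16E^2\alpha^2}{h\varepsilon^2}\le\frac{12800\,JE}{\zeta^2}.\tag{7}$$

**The value.** The products along a matching are independent. Averaging Lemma 13 over the $J$ matchings shows that, throughout the box, $F$ is within $\alpha^3/4$ of

$$\frac12+\frac\gamma{J\sqrt h}\sum_{ij\in E(G)}(-\mu_i\mu_j).$$

This expression is multilinear, so it is maximized at a vertex of the box. Its maximum is $\frac12+\kappa\operatorname{val}(G)$, where $\kappa=\gamma\alpha E/(Jh)\ge\alpha/9$ is an explicit rational number. An estimate of $\max F$ within $\varepsilon$ thus determines $\operatorname{val}(G)$ within $9\varepsilon/\alpha+9\alpha^2/4<\zeta$.

**The running time.** Put $c'=c_0\zeta^2/(38400J)$. By (7) and the choice of $J$,

$$2^{c'K^2/\varepsilon^2}s^c\le2^{2c_0E/3}\mathrm{poly}(E).$$

The instance can also be built within this time. This contradicts Gap-ETH and proves the first claim.

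For the second claim, suppose that an algorithm runs in time $O(s^c)$ whenever $K\le k(s)$. Our instances have $K=O(\sqrt E)=O(\sqrt{\log s})$, so they satisfy $K\le k(s)$ for large $E$. The same contradiction follows. ∎

## Appendix C. A Deterministic Construction for Compiled Knowledge

*Proof of Proposition 6.* Keep the parameters of Section 3.3. For a state $m$ and a rational $q\in\Delta$, the proof of Lemma 7 gives

$$\mathbb E_{\omega\sim q}\,w(m,\omega)=\int_0^1g((1-\tau)m+\tau q)\,d\tau.\tag{8}$$

Each entry of the integrand is a value of $F$, and is a polynomial in $\tau$ of degree less than $n$. So (8) can be computed exactly by interpolation. In particular we can compute $w(m,\omega)$, and we obtain $v(m,\omega)$ by rounding.

Let $k$ be the least integer with $2^{-k}e^K\le(\theta/(4K))^2$. Then $k=O(K+\log(1/\varepsilon))$.

**A small set of worlds.** Fix a state $m$. Let $\mathcal H$ consist of the indicators of partial assignments to at most $2k$ concepts, including the constant $1$, together with their products with each entry of $w(m,\cdot)$. Then $|\mathcal H|\le s^{O(k)}$. By (8), we can compute the expectation under $r$ of each member of $\mathcal H$, conditional on any prefix of $\omega$.

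For $j=0,\dots,n$ we maintain a distribution on at most $|\mathcal H|$ prefixes of length $j$. The invariant is that completing the prefix according to $r$ gives every member of $\mathcal H$ its expectation under $r$. To advance, extend each prefix in all possible ways. The invariant is then a feasible system of $|\mathcal H|$ linear equations in nonnegative weights, and we take a basic feasible solution. The coefficients of the system do not involve the previous weights, so bit lengths do not accumulate.

In time $s^{O(k)}$ we obtain a distribution $\nu$, supported on a set $Y(m)$ of at most $|\mathcal H|$ worlds, that agrees with $r$ on $\mathcal H$.

**These worlds detect every error.** Let $p\in\mathcal B$ satisfy $\mathrm{KL}(p\|m)\le K$, and put $X(\omega)=\langle w(m,\omega),p-m\rangle$. By Lemmas 7 and 8(b), $|X|\le K+1\le2K$.

Let $\psi=\prod_i\psi_i$, where $\psi_i(\omega)=\sqrt{p_{i\omega_i}/r_{i\omega_i}}$ has norm one in $L^2(r)$. Put $\beta_i=\mathbb E_r\psi_i$. By (1),

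$$\sum_i(1-\beta_i^2)\le\sum_i2(1-\beta_i)\le K.$$

Expanding $\psi=\prod_i(\beta_i+(\psi_i-\beta_i))$ gives orthogonal terms indexed by $I\subseteq[n]$, with squared norms $\prod_{i\in I}(1-\beta_i^2)\prod_{i\notin I}\beta_i^2$. Let $\tilde\psi$ be the sum of the terms with $|I|\le k$. Then $\|\tilde\psi\|_2\le1$, and weighting each squared norm by $2^{|I|-k}$ gives

$$\|\psi-\tilde\psi\|_2^2\le2^{-k}\prod_i\big(1+(1-\beta_i^2)\big)\le2^{-k}e^K\le\Big(\frac\theta{4K}\Big)^2 .$$

By Cauchy–Schwarz, $\mathbb E_r|\psi^2-\tilde\psi^2|\le\theta/(2K)$. Both $\tilde\psi^2$ and $\tilde\psi^2X$ lie in the span of $\mathcal H$, and in particular $\mathbb E_\nu\tilde\psi^2\le1$. Lemma 7 now gives

$$|F(p)-F(m)|=|\mathbb E_r\psi^2X|\le|\mathbb E_\nu\tilde\psi^2X|+\theta\le\max_{\omega\in Y(m)}|X(\omega)|+\theta.\tag{9}$$

**The cover.** Build a tree of depth $D$ with root $r$. A node $m$ has a child $m^{\sigma\eta v(m,\omega)}$ for each $\omega\in Y(m)$ and each sign $\sigma$. The edge to that child carries the constraint $\sigma\langle v(m,\omega),p-m\rangle\ge\theta$.

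Each node $m$ contributes one cell, with label $F(m)$. The cell is defined by the constraints on the edges leading to $m$, together with $|\langle v(m,\omega),p-m\rangle|\le\theta$ for all $\omega\in Y(m)$.

As in Lemma 9, each edge whose constraint $p$ satisfies decreases the divergence from $p$ by at least $\theta^2/10$. So the cells cover $\mathcal B$, and $\mathrm{KL}(p\|m)\le K$ for every $p\in\mathcal B$ in the cell of $m$. For such $p$, (4) and (9) give $|F(p)-F(m)|\le3\theta\le\varepsilon$. The tree has $s^{O(kD)}$ nodes, which gives the stated running time. ∎
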